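# A Short Proof of the Convergence Rate Identity for Subspace Correction Methods for Semidefinite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Lee, Xu and Zikatanov found the exact energy norm convergence rate of the successive subspace correction method for a symmetric positive semidefinite system on a finite dimensional space. Their only assumption on the subspace solvers, which may be nonsymmetric and singular, is that each strictly contracts the energy seminorm on its own subspace. We give a short, self-contained proof of this identity under the same assumptions. Two telescoping sums are taken along one sweep of the method. The Cauchy–Schwarz inequality then gives one half of the identity, and its equality case gives the other. The proof needs no reduction to the definite case, no expanded block system and no auxiliary space lemma.

*Mathematics subject classification:* 65F10, 65N22, 65N55.

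*Key words:* Semidefinite systems, Subspace correction methods, Xu–Zikatanov identity, Energy norm convergence.

## 1. Introduction

Let $V$ be a finite dimensional real Hilbert space with inner product $(\cdot,\cdot)$, and let $A\neq0$ be a symmetric positive semidefinite operator on $V$. This paper is about the iterative solution of

$$Au=b, \tag{1.1}$$

where $b$ lies in the range of $A$. Discretized Neumann problems are the standard example. Gauss–Seidel, multigrid and multiplicative Schwarz iterations for (1.1) are instances of the successive subspace correction method [10].

For positive definite problems, the exact convergence rate of this method was determined by Xu and Zikatanov [11]. Other proofs were given by Cho, Xu and Zikatanov [4] and Vassilevski [8], by Chen [3] through the auxiliary space method, and by Brenner [1, 2] through additive Schwarz theory. The identity was extended to semidefinite problems in [5]. Wu, Lee, Xu and Zikatanov [9, Theorem 3.1] then established it in finite dimensions, assuming only that each subspace solver is energy norm convergent on its own subspace. That is the theorem proved here.

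The proof in [9] modifies the subspace solvers, projects the method onto the range of $A$, invokes the identity of [11], and translates the result back. Two later proofs treat semidefinite problems.

- Park and Xu [7, Theorem 6.7] rewrite the method as a block Gauss–Seidel iteration for an expanded system. They compute the inverse of its symmetrization, and transfer the result by the auxiliary space lemma and a rate formula for general stationary iterations.
- Park [6, Section 3.1] specializes an identity for composite quadratic optimization. It assumes that each symmetrized solver is coercive on its whole subspace, which is more than [9] requires.

Our proof works directly with the errors produced during one sweep. A first telescoping sum writes the energy lost in the sweep as a sum of local squares. A second writes the energy inner product of the initial error with any decomposed vector as a sum of local inner products. The Cauchy–Schwarz inequality compares the two, and a back substitution produces equality. We form no block matrix or global preconditioner, and we invert no subspace solver. The null space of $A$ needs no separate treatment, since every local residual is orthogonal to it. The whole argument consists of Lemma 2.1, Lemma 3.1 and the two steps in the proof of Theorem 3.1.

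The theorem is not new, and the ingredients have precedents. The first telescoping sum is classical; see [10, 11]. The second is the scalar form of the triangular factor in the block Gauss–Seidel arguments [3, 7], and a related summation appears in [6, (3.19)]. Cauchy–Schwarz with its equality case is the usual way to prove the additive Schwarz lemma (cf. [11, Lemma 2.4]), so our approach is close in spirit to Brenner's. The contribution is to show that these elementary steps, applied directly to the sweep, prove the full semidefinite theorem without the intermediate theories.

We write $\mathcal R(M)$, $\mathcal N(M)$, $M^t$ and $M^\dagger$ for the range, null space, adjoint and Moore–Penrose inverse of an operator $M$. We set $\mathcal N=\mathcal N(A)$, $(u,v)_A=(Au,v)$ and $|v|_A=(v,v)_A^{1/2}$. The orthogonal projection onto $\mathcal R(A)$ is denoted by $\mathcal Q$.

Section 2 describes the method and the assumptions. Section 3 proves the identity. Section 4 identifies an optimal decomposition and illustrates the result with the Gauss–Seidel method.

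## 2. Subspace Solvers and Local Energy Norm Convergence

### 2.1. Notation and assumptions

Let $V=\sum_{k=1}^J V_k$, where the sum of subspaces need not be direct. Let $Q_k$ be the orthogonal projection onto $V_k$, and let $R_k:V_k\to V_k$ be any linear operator.

**Algorithm 2.1.** *Given an approximation $x$ to a solution of* (1.1), *one sweep performs the updates*

$$x\leftarrow x+R_kQ_k(b-Ax),\qquad k=1,\dots,J.$$

Put $T_k=R_kQ_kA$ and $T_k^*=R_k^tQ_kA$. A sweep multiplies the error by $E_J=(I-T_J)\cdots(I-T_1)$, and the convergence rate is

$$|E_J|_A=\max_{u\in\mathcal R(A),\ |u|_A=1}|E_Ju|_A .$$

As in [9], we assume for each $k$:

**(H1)** There is $\omega_k\in(0,2)$ with $|T_kx|_A^2\le\omega_k(T_kx,x)_A$ for all $x\in V_k$.

**(H2)** There is $\beta_k>0$ with $|T_kx|_A^2\ge\beta_k|x|_A^2$ for all $x\in V_k$.

Together these say that $I-T_k$ strictly contracts $|\cdot|_A$ on $V_k$. This equivalence is shown in [9] and is not needed below.

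Let $A_k=Q_kA|_{V_k}$. Its null space is $\mathcal N_k=\mathcal N\cap V_k$, and its range is the orthogonal complement $\mathcal N_k^\perp$ of $\mathcal N_k$ in $V_k$. With $\mathcal Q_k:V_k\to\mathcal N_k^\perp$ the orthogonal projection, define the symmetric operators

$$\bar R_k=R_k+R_k^t-R_k^tA_kR_k,\qquad B_k=\mathcal Q_k\bar R_k\mathcal Q_k .$$

### 2.2. The energy lost in one correction

The following standard computation is the only place where (H1) and (H2) enter.

**Lemma 2.1.** *Let $u\in V$ and $r=Q_kAu$. Then $r\in\mathcal N_k^\perp$ and*

$$|u|_A^2-|(I-T_k)u|_A^2=(B_kr,r). \tag{2.1}$$

*Under* (H1) *and* (H2), *$B_k$ is positive definite on $\mathcal N_k^\perp$.*

*Proof.* For $c\in\mathcal N_k$ we have $(r,c)=(u,Ac)=0$. Since $T_ku=R_kr\in V_k$, the left side of (2.1) is

$$2(R_kr,r)-(A_kR_kr,R_kr)=(\bar R_kr,r)=(B_kr,r).$$

Any nonzero $r\in\mathcal N_k^\perp$ equals $A_kx$ for some $x\in V_k$ with $|x|_A>0$. By (2.1), (H1) and (H2),

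$$(B_kr,r)=2(T_kx,x)_A-|T_kx|_A^2\ge(2/\omega_k-1)\,\beta_k|x|_A^2>0. \qquad\square$$

Thus $B_k^\dagger$ is the inverse of $B_k$ on $\mathcal N_k^\perp$ and vanishes on $\mathcal N_k$. Hence $\langle x,y\rangle_k=(B_k^\dagger x,y)$ is a semi-inner product on $V_k$. We denote its seminorm by $|\cdot|_k$, and note that

$$\langle B_kr,y\rangle_k=(r,y),\qquad r\in\mathcal N_k^\perp,\ y\in V_k. \tag{2.2}$$

## 3. The Convergence Rate Identity

### 3.1. Two identities for one sweep

Given $u\in V$, let

$$e_0=u,\qquad e_k=(I-T_k)e_{k-1},\qquad r_k=Q_kAe_{k-1},\qquad g_k=B_kr_k .$$

These are the errors, local residuals and weighted residuals of a sweep with initial error $u$. The energy lost in the sweep is

$$d(u)=|u|_A^2-|E_Ju|_A^2 .$$

Independently of $u$, given any vectors $v_k\in V_k$ $(1\le k\le J)$, let

$$w_k=\sum_{i=k+1}^Jv_i,\qquad z_k=v_k+T_k^*w_k\in V_k .$$

**Lemma 3.1.** *Assume* (H1) *and* (H2). *For all $u\in V$ and all $v_k\in V_k$,*

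$$d(u)=\sum_{k=1}^J|g_k|_k^2, \tag{3.1}$$

$$\Big(u,\sum_{k=1}^Jv_k\Big)_A=\sum_{k=1}^J\langle g_k,z_k\rangle_k. \tag{3.2}$$

*Proof.* By (2.1) and (2.2), $|e_{k-1}|_A^2-|e_k|_A^2=(r_k,g_k)=|g_k|_k^2$. Since $w_{k-1}=v_k+w_k$ and $e_k=e_{k-1}-R_kr_k$, we also have

$$(e_{k-1},w_{k-1})_A-(e_k,w_k)_A=(e_{k-1},v_k)_A+(R_kr_k,w_k)_A=(r_k,z_k)=\langle g_k,z_k\rangle_k .$$

Sum both relations over $k$, using $e_J=E_Ju$, $w_0=\sum_kv_k$ and $w_J=0$. $\square$

### 3.2. The identity and its proof

**Theorem 3.1** ([9, Theorem 3.1]). *Assume* (H1) *and* (H2). *Then*

$$|E_J|_A^2=1-\frac1K,\qquad K=\sup_{v\in\mathcal R(A),\ |v|_A=1}K(v),$$

*where*

$$K(v)=\inf_{c\in\mathcal N}\ \inf_{\sum_k v_k=v+c}\ \sum_{k=1}^J\Big((\mathcal Q_k\bar R_k\mathcal Q_k)^\dagger(v_k+T_k^*w_k),\,v_k+T_k^*w_k\Big). \tag{3.3}$$

*Proof.* The sum in (3.3) is $\sum_k|z_k|_k^2$. Put

$$\lambda=1-|E_J|_A^2=\min_{u\in\mathcal R(A),\ |u|_A=1}d(u).$$

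We must show that $K=1/\lambda$.

*Step 1: $K\ge1/\lambda$.* Let $u$ attain the minimum. Whenever $\sum_kv_k\in u+\mathcal N$, Lemma 3.1 and the Cauchy–Schwarz inequality give

$$1=\Big(u,\sum_kv_k\Big)_A^2\le\sum_k|g_k|_k^2\,\sum_k|z_k|_k^2=\lambda\sum_k|z_k|_k^2 .$$

Such decompositions exist because $V=\sum_kV_k$. Hence $\lambda>0$ and $K\ge K(u)\ge1/\lambda$.

*Step 2: $K\le1/\lambda$.* For any $u\in\mathcal R(A)$, define $v_J,\dots,v_1$, in this order, by

$$v_k=g_k-T_k^*w_k\in V_k,$$

so that $z_k=g_k$. Then $Gu=\mathcal Q\sum_kv_k$ defines a linear map $G$ of $\mathcal R(A)$ into itself, and $\sum_kv_k\in Gu+\mathcal N$. By (3.3) and Lemma 3.1,

$$K(Gu)\le\sum_k|g_k|_k^2=d(u)=(u,Gu)_A .$$

Since $d(u)\ge\lambda|u|_A^2$, the map $G$ is injective, and therefore onto. Given $v\in\mathcal R(A)$ with $|v|_A=1$, choose $u$ with $Gu=v$. Then $\lambda|u|_A^2\le d(u)=(u,v)_A\le|u|_A$, and so

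$$K(v)\le d(u)\le|u|_A\le1/\lambda . \qquad\square$$

The version for exact subspace solvers [9, Corollary 3.1] follows at once.

**Corollary 3.1.** *Let $R_k=A_k^\dagger$ for all $k$, and write $P_k=A_k^\dagger Q_kA$. Then Theorem* 3.1 *holds with*

$$K(v)=\inf_{c\in\mathcal N}\ \inf_{\sum_kv_k=v+c}\ \sum_{k=1}^J\Big|P_k\sum_{i=k}^Jv_i\Big|_A^2 .$$

*Proof.* Here $T_k=T_k^*=P_k$, and $x-P_kx\in\mathcal N_k$ for $x\in V_k$. Thus (H1) and (H2) hold with $\omega_k=\beta_k=1$. Also $B_k=A_k^\dagger$, so $|z_k|_k=|v_k+P_kw_k|_A=|P_k(v_k+w_k)|_A$. $\square$

**Remark 3.1.** The same proof works in an infinite dimensional Hilbert space, provided that $A$ is bounded with closed range, the $V_k$ are closed with sum $V$, each $R_k$ is bounded, and each $B_k$ is coercive on $\mathcal N_k^\perp$. The maximum and minimum become a supremum and an infimum, and $K<\infty$ by the open mapping theorem. Step 1, applied to every $u\in\mathcal R(A)$ with $|u|_A=1$, gives $1\le d(u)K$, so $\lambda\ge1/K>0$. In Step 2, $G$ is bounded and coercive, hence onto by the Lax–Milgram lemma.

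## 4. Two Illustrations

Nothing in this section is needed for Theorem 3.1. We first show that an optimal decomposition in (3.3) is computed by the symmetrized method itself. Follow a sweep with initial error $u$ by the reverse sweep

$$y_J=e_J,\qquad y_{k-1}=(I-T_k^*)y_k,\qquad k=J,\dots,1 .$$

The final error is $y_0=E_J^*E_Ju$, where $E_J^*=(I-T_1^*)\cdots(I-T_J^*)$. The value of the infimum obtained below is a form of the known formula for the inverse of the symmetrized method; see [3, 4, 7].

**Proposition 4.1.** *Assume* (H1) *and* (H2), *and let $v=u-E_J^*E_Ju$. The total corrections $v_k=T_ke_{k-1}+T_k^*y_k$ made in the subspaces $V_k$ sum to $v$ and attain the infimum in* (3.3). *Moreover, $K(v)=d(u)$.*

*Proof.* We have $v_k=(e_{k-1}-y_{k-1})-(e_k-y_k)$. Therefore $w_k=e_k-y_k$, and in particular $\sum_kv_k=v$. It follows that

$$z_k=T_ke_{k-1}+T_k^*e_k=\bar R_kr_k\in g_k+\mathcal N_k .$$

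Lemma 3.1 now gives $\sum_k|z_k|_k^2=d(u)=(u,v)_A$. For any decomposition of an element of $v+\mathcal N$, with associated vectors $z_k'$, the same lemma gives

$$0\le\sum_k|z_k'-g_k|_k^2=\sum_k|z_k'|_k^2-2(u,v)_A+d(u)=\sum_k|z_k'|_k^2-d(u). \qquad\square$$

**Example: the Gauss–Seidel method.** Let $V=\mathbb R^J$ and $A=(a_{ki})=D-L-L^t$, where $D$ is diagonal with positive entries and $L$ is strictly lower triangular. Take the coordinate axes as the $V_k$, with exact solvers. The only decomposition of $x=v+c$ is into its coordinates, and the sum in Corollary 3.1 is

$$\sum_{k=1}^J\frac1{a_{kk}}\Big(\sum_{i=k}^Ja_{ki}x_i\Big)^2=(Sx,x),\qquad S=(D-L)D^{-1}(D-L^t).$$

Hence $K(v)=\inf_{c\in\mathcal N}(S(v+c),v+c)$, which recovers [9, Lemma 2.3].
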